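# A Short Proof of the BEGIN Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence of binary random vectors can be read from a covariance matrix once that matrix includes enough interactions. The theorem behind the binary expansion group intersection network (BEGIN) makes this exact through a zero block of a generalized Schur complement. We give a short, self-contained proof of the full theorem, including structural zeros and singular covariances. We subtract from the joint pmf its conditionally independent counterpart. The entries of the block are moments of this difference, and its remaining moments vanish automatically. The theorem follows because a function on the binary cube is determined by its moments. The same identity gives the rank of the block under any law.

## 1 Introduction

For Gaussian vectors, conditional independence means that a block of a Schur complement vanishes. For other laws, neither property need imply the other. BEGIN restores the equivalence for binary vectors by adding products of bits to the covariance matrix. The result appears as Theorem 2.3 of Zhou & Zhang (2026) and as Theorem 3.2 of Anonymous (2026). We follow the latter statement and call that paper *the manuscript*.

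The manuscript's proof has several stages. It derives a regression formula for singular covariances, rewrites the Schur complement through residuals, and expresses its entries through conditional covariances. It then inverts one Hadamard transform over the conditioning states and another within each state.

We work instead with one function,

$$\delta(a,b,c)=p(a,b,c)-\frac{p(a,b)\,p(b,c)}{p(b)}.$$

Each condition in the theorem says that $\delta=0$. Conditional independence says so pointwise. The conditional-mean identities say so through the moments of $\delta$ in $a$ or in $c$. The zero block says so through its moments in all coordinates.

Section 3 contains the complete proof, which invokes no result from the cited papers. Section 4 lists the steps that it removes.

## 2 Related work

The expansion of a function in products of bits is the classical Fourier–Walsh expansion (O'Donnell, 2014). Brown et al. (2025) use it to write conditional means as linear functions of interactions. Baba et al. (2004) relate partial and conditional covariances when conditional means are linear. The pmf $p(a,b)p(b,c)/p(b)$ is the Markov combination of two marginals (Dawid & Lauritzen, 1993). The manuscript uses it to concatenate graphs.

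Daudin (1980) characterizes conditional independence by uncorrelated residuals. Fukumizu et al. (2004, 2008) give a version for kernel covariance operators, and Zhang et al. (2011, Section 2) review both criteria. The kernel argument is the closest to ours. We take from it the idea of comparing a joint law with its conditionally independent counterpart.

The cancellation in (3.6) below is also known. The manuscript uses it after proving the theorem, for a range identity in Appendix B and for sample covariances in Appendix I.3. Our contribution is to combine these ingredients so that the intermediate results of the earlier proofs become unnecessary.

## 3 Conditional independence through moments

**Notation.** An *interaction* on $\{\pm1\}^m$ is a function $x\mapsto x_\Lambda=\prod_jx_j^{\Lambda_j}$ with $\Lambda\in\{0,1\}^m$. We write $\langle X\rangle$ for the set of interactions in the coordinates of $X$, including the constant $1$. Interactions are functions on the whole cube, so two of them stay distinct even when they agree almost surely. Inside an expectation, they are evaluated at the random vector. For a real function $h$ on the cube and an interaction $w$, we call

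$$\widehat h(w)=\sum_x w(x)h(x)$$

a *moment* of $h$. The Moore–Penrose inverse of $M$ is $M^+$. We use only its defining property $MM^+M=M$.

### 3.1 Expansion in interactions

For $x,y\in\{\pm1\}^m$, the sum $\sum_w w(x)w(y)=\prod_j(1+x_jy_j)$ equals $2^m$ if $x=y$ and $0$ otherwise. Multiplying by $h(y)$ and summing over $y$ gives

$$h=2^{-m}\sum_w\widehat h(w)\,w. \tag{3.1}$$

Thus every function is a linear combination of interactions, and a function is zero exactly when all its moments are zero.

### 3.2 The BEGIN characterization

Let $A\in\{\pm1\}^{r_A}$, $B\in\{\pm1\}^{r_B}$ and $C\in\{\pm1\}^{r_C}$ have joint pmf $p$, where $r_A,r_C\ge1$ and $r_B\ge0$. We also write $p$ for marginal and conditional pmfs. An empty $B$ has one state, of probability one. The statement $A\perp\!\!\!\perp C\mid B$ means that $p(a,c\mid b)=p(a\mid b)p(c\mid b)$ whenever $p(b)>0$. Put

$$\mathcal B=\langle B\rangle\setminus\{1\},\qquad \mathcal L=\langle A,B\rangle\setminus\langle B\rangle,\qquad \mathcal R=\langle B,C\rangle\setminus\langle B\rangle.$$

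Let $Z$ be the random vector of interactions in $\mathcal B$, and let $\Sigma_{\mathcal B}=\operatorname{Cov}(Z)$. The *generalized Schur complement* has entries

$$\mathbf S[f,g]=\operatorname{Cov}(f,g)-\operatorname{Cov}(f,Z)\,\Sigma_{\mathcal B}^+\operatorname{Cov}(Z,g),\qquad f,g\in\mathcal L\cup\mathcal R. \tag{3.2}$$

When $B$ is empty, every product involving $Z$ or $\Sigma_{\mathcal B}$ is zero. The *cross block* $\mathbf S[\mathcal L,\mathcal R]$ consists of the entries with $f\in\mathcal L$ and $g\in\mathcal R$.

**Theorem 3.1 (BEGIN).** *For every pmf $p$, these three conditions are equivalent.*

*(a)* $A\perp\!\!\!\perp C\mid B$.

*(b) Almost surely, for all $\Lambda\in\{0,1\}^{r_A}$ and $\Theta\in\{0,1\}^{r_C}$,*

$$\mathbf E[A_\Lambda\mid B,C]=\mathbf E[A_\Lambda\mid B],\qquad \mathbf E[C_\Theta\mid A,B]=\mathbf E[C_\Theta\mid B].$$

*(c)* $\mathbf S[\mathcal L,\mathcal R]=\mathbf 0$.

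*Moreover, each of the two families in (b) is by itself equivalent to (a).*

Define

$$q(a,b,c)=\frac{p(a,b)\,p(b,c)}{p(b)},\qquad \delta=p-q, \tag{3.3}$$

with $q(a,b,c)=0$ when $p(b)=0$. Summing $q$ over $a$ gives $p(b,c)$, and summing it over $c$ gives $p(a,b)$. Hence

$$\sum_a\delta(a,b,c)=0,\qquad \sum_c\delta(a,b,c)=0. \tag{3.4}$$

**Proposition 3.2 (The cross block consists of moments).** *For $f\in\mathcal L$ and $g\in\mathcal R$,*

$$\mathbf S[f,g]=\widehat\delta(fg). \tag{3.5}$$

*Proof.* Put $\bar f=\mathbf E[f\mid B]$ and $\bar g=\mathbf E[g\mid B]$, with value zero at states of probability zero. By (3.1), we can write $\bar f=\alpha+u^\top Z$ and $\bar g=\beta+v^\top Z$. Since $Z$ is a function of $B$, we have $\operatorname{Cov}(f,Z)=\operatorname{Cov}(\bar f,Z)=u^\top\Sigma_{\mathcal B}$, and likewise $\operatorname{Cov}(Z,g)=\Sigma_{\mathcal B}v$. The term subtracted in (3.2) is therefore

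$$u^\top\Sigma_{\mathcal B}\Sigma_{\mathcal B}^+\Sigma_{\mathcal B}v=u^\top\Sigma_{\mathcal B}v=\operatorname{Cov}(\bar f,\bar g). \tag{3.6}$$

Conditioning preserves means, so $\mathbf S[f,g]=\mathbf E[fg]-\mathbf E[\bar f\bar g]$. The first term is $\widehat p(fg)$. The second is

$$\sum_{b:\,p(b)>0}p(b)\sum_a f(a,b)\,p(a\mid b)\sum_c g(b,c)\,p(c\mid b)=\widehat q(fg).\qquad\square$$

*Proof of Theorem 3.1.* By definition, (a) says that $\delta=0$.

$(a)\Leftrightarrow(c)$. If an interaction $w$ contains no bit of $A$, or no bit of $C$, then $\widehat\delta(w)=0$ by (3.4). The other interactions are exactly the products $fg$ with $f\in\mathcal L$ and $g\in\mathcal R$. By (3.5), condition (c) thus says that all moments of $\delta$ vanish. By (3.1), this means that $\delta=0$.

$(a)\Leftrightarrow(b)$. If $p(b,c)=0$, then $\delta(\cdot,b,c)=0$. Otherwise the moments of $\delta(\cdot,b,c)$ are

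$$\sum_a a_\Lambda\,\delta(a,b,c)=p(b,c)\big\{\mathbf E[A_\Lambda\mid B=b,C=c]-\mathbf E[A_\Lambda\mid B=b]\big\}. \tag{3.7}$$

By (3.1), the first family in (b) therefore holds exactly when $\delta=0$. Exchanging $A$ and $C$ gives the same for the second family. $\square$

The proof is now complete. Nothing below is needed for it.

**Remark 3.3 (Block factorization).** Zhou & Zhang (2026) list one more equivalent condition. Writing $\Sigma$ for the covariance of the interactions, it asks for matrices $M_1,M_2$ with

$$\Sigma[\mathcal L,\mathcal B]=M_1\Sigma_{\mathcal B},\qquad \Sigma[\mathcal R,\mathcal B]=M_2\Sigma_{\mathcal B},\qquad \Sigma[\mathcal L,\mathcal R]=M_1\Sigma_{\mathcal B}M_2^\top.$$

Stacking the rows $u^\top$ and the rows $v^\top$ above always solves the first two equations. For any solution of those two, the cancellation in (3.6) turns the third into (c). The proof therefore covers this condition as well.

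### 3.3 Examples

Two examples show how (3.5) gives the cross block without computing an inverse.

1. *A three-way interaction.* Let $p(a,b,c)=(1+\rho abc)/8$ for three signs, with $|\rho|\le1$. Then $q=1/8$ and $\delta=\rho abc/8$. The moment of $\delta$ at $ABC$ is $\rho$, and all its other moments are zero. With rows $A,AB$ and columns $C,BC$,
$$\mathbf S[\mathcal L,\mathcal R]=\begin{pmatrix}0&\rho\\ \rho&0\end{pmatrix}.$$
This agrees with Appendix K of the manuscript.

2. *A singular conditioning block.* Let $A$ and $B_1$ be independent fair signs, and set $C=A$ and $B_2=B_1$. The $3\times3$ matrix $\Sigma_{\mathcal B}$ has rank one. Under $q$, the signs $A,B_1,C$ are independent and fair, and $B_2=B_1$. For $s,t\in\langle B\rangle$, we obtain $\mathbf S[As,tC]=\mathbf E[st]$. This equals one when $st\in\{1,B_1B_2\}$ and zero otherwise. Here $q$ gives mass to states that $p$ excludes, which is harmless because (3.1) holds on the whole cube.

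### 3.4 Reconstruction and rank

Identity (3.5) also describes a nonzero cross block. Let $r=r_A+r_B+r_C$, and let $P_b$ be the matrix whose $(a,c)$ entry is $p(a,b,c)$.

**Corollary 3.4 (Reconstruction and rank).** *For every pmf $p$,*

$$p=q+2^{-r-r_B}\sum_{f\in\mathcal L,\;g\in\mathcal R}\mathbf S[f,g]\,fg \tag{3.8}$$

*and*

$$\operatorname{rank}\mathbf S[\mathcal L,\mathcal R]=\sum_{b:\,p(b)>0}(\operatorname{rank}P_b-1). \tag{3.9}$$

The cross block and the marginals of $(A,B)$ and $(B,C)$ thus determine the joint law. In the second example, there are two supported tables of rank two, so the block has rank two. Appendix A proves the corollary.

## 4 Comparison with earlier proofs

Table 1 compares Section 3 with Appendix B of the manuscript, the simplest earlier proof of the full statement that we know.

**Table 1:** Steps in the two proofs. Labels in the left column refer to the manuscript.

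| Step in the manuscript | Counterpart here |
|---|---|
| Expansion of state indicators, (B.1) | Kept, as (3.1) |
| Regression formula (B.2), proved by normal equations and a null-space argument | Not needed |
| Residual covariance formula (B.3), then the entry formula of Proposition 3.3 | One computation, (3.5) |
| Hadamard inversion over $b$, then a second inversion over $(a,c)$ in each supported state | One application of (3.1) to $\delta$ |
| Separate arguments for $(a)\Rightarrow(b)$ and $(b)\Rightarrow(a)$ | One identity, (3.7) |

Two choices produce the savings. First, we never solve for the coefficients $u$ and $v$. Their existence suffices, so singularity requires no argument. Second, we compare two pmfs on the whole cube, so no conditional covariance has to be recovered. Grouping the sum in (3.5) by $b$ returns the manuscript's entry formula. The ungrouped form is the one that gives the theorem in a single step.

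The other routes that we know require more. Zhou & Zhang (2026, Section 2.3) describe their proof as resting on the Hadamard prism, a matrix-valued transform that is not needed here. Daudin's criterion concerns residuals, so connecting it to (3.2) still requires the residual covariance formula and (3.1), in addition to a proof of the criterion. The kernel proofs pass through a right inverse of a covariance operator or through normalized operators. To deduce Theorem 3.1 from them, one must also choose kernels, identify the operator with the matrix (3.2), remove the indices in $\langle B\rangle$, and treat (b).

## 5 Discussion

The BEGIN cross block lists the moments on which a pmf can differ from the Markov combination of its two marginals. This explains the index sets: the two laws already agree on $\langle A,B\rangle\cup\langle B,C\rangle$, and the products of $\mathcal L$ with $\mathcal R$ are the interactions left to check. It also explains why positivity plays no role, since (3.1) does not involve the distribution. Any matrix $G$ with $\Sigma_{\mathcal B}G\Sigma_{\mathcal B}=\Sigma_{\mathcal B}$ can replace the Moore–Penrose inverse without changing the proof or the block.

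This note concerns the characterization theorem only. The manuscript's results on concatenation, dyadic approximation and testing use further arguments that we do not revisit.

## References

Anonymous. Binary expansion group intersection network. Manuscript under review for ICLR 2027, 2026.

Kunihiro Baba, Ritei Shibata, and Masaaki Sibuya. Partial correlation and conditional correlation as measures of conditional independence. *Australian & New Zealand Journal of Statistics*, 46(4):657–664, 2004.

Benjamin Brown, Kai Zhang, and Xiao-Li Meng. BELIEF in dependence: Leveraging atomic linearity in data bits for rethinking generalized linear models. *The Annals of Statistics*, 53(3):1068–1094, 2025.

Jean-Jacques Daudin. Partial association measures and an application to qualitative regression. *Biometrika*, 67(3):581–590, 1980.

A. Philip Dawid and Steffen L. Lauritzen. Hyper Markov laws in the statistical analysis of decomposable graphical models. *The Annals of Statistics*, 21(3):1272–1317, 1993.

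Kenji Fukumizu, Francis R. Bach, and Michael I. Jordan. Dimensionality reduction for supervised learning with reproducing kernel Hilbert spaces. *Journal of Machine Learning Research*, 5:73–99, 2004.

Kenji Fukumizu, Arthur Gretton, Xiaohai Sun, and Bernhard Schölkopf. Kernel measures of conditional dependence. In *Advances in Neural Information Processing Systems*, volume 20, pp. 489–496, 2008.

Ryan O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Joseph H. M. Wedderburn. *Lectures on Matrices*. American Mathematical Society, 1934.

Kun Zhang, Jonas Peters, Dominik Janzing, and Bernhard Schölkopf. Kernel-based conditional independence test and application in causal discovery. In *Proceedings of the Twenty-Seventh Conference on Uncertainty in Artificial Intelligence*, pp. 804–813, 2011.

Sicheng Zhou and Kai Zhang. Binary expansion group intersection network. *arXiv preprint arXiv:2603.24763*, 2026.

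## Appendix

### A Proof of Corollary 3.4

**Reconstruction.** Apply (3.1) to $\delta$. By (3.4), only interactions containing bits of both $A$ and $C$ contribute. Each of them equals $fg$ for exactly $2^{r_B}$ pairs $(f,g)\in\mathcal L\times\mathcal R$, because the $B$-part of $f$ can be chosen freely and determines that of $g$. Substituting (3.5) gives (3.8).

**Rank.** Let $T[f,g]=\widehat\delta(fg)$ for $f\in\langle A,B\rangle$ and $g\in\langle B,C\rangle$. By (3.4) and (3.5), $T$ is the cross block with zero rows and columns added. It factors as $T=H_1DH_2^\top$, where

$$H_1[f,(a,b)]=f(a,b),\qquad H_2[g,(b,c)]=g(b,c),$$

and $D$ is block diagonal with blocks $D_b=\delta(\cdot,b,\cdot)$. The square matrices $H_1$ and $H_2$ are invertible by (3.1). The cross block therefore has rank $\sum_b\operatorname{rank}D_b$.

If $p(b)=0$, then $D_b=0$. Otherwise $D_b$ is a rank-one reduction of $P_b$ in the sense of Wedderburn (1934), and we compute its kernel directly. With $\mathbf 1$ denoting a vector of ones of the appropriate length,

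$$D_b\,y=P_b\Big(y-\frac{\mathbf 1^\top P_b\,y}{p(b)}\,\mathbf 1\Big).$$

This vanishes for $y\in\ker P_b$ and for $y=\mathbf 1$. Conversely, if it vanishes, then $y$ differs from an element of $\ker P_b$ by a multiple of $\mathbf 1$. Since $P_b\mathbf 1\ne0$, the kernel of $D_b$ has exactly one more dimension than that of $P_b$. Hence $\operatorname{rank}D_b=\operatorname{rank}P_b-1$, which proves (3.9). $\square$
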